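\documentclass[journal,comsoc]{IEEEtran}

\usepackage{amsmath,amssymb,bm,framed,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{assumption}{{\bf Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Below the Factor of Two: Age of Information Guarantees for Idealized Fresh-CSMA and Max-Weight Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weighted sum of Age of Information (AoI) in a single-hop network of $N$ sources that generate updates at will. Tripathi, Jones and Modiano showed that, on reliable channels, their idealized Fresh-CSMA protocol is within a factor of two of optimal if the weights are integers and the protocol parameter $\alpha$ exceeds a threshold of at least $N(N-1)$. We prove a factor of $3/2$ for the same protocol, for arbitrary positive weights and every $\alpha\ge N^{2/(Nw_{\min})}$, where $w_{\min}$ is the smallest weight. For integer weights, $\alpha=2.1$ suffices at every network size. The factor $3/2$ also holds for the centralized max-weight policy, improving its long-standing factor of two. For memoryless unreliable channels, we obtain a factor below $1.541$ for both policies, once each weight is multiplied by its success probability in the scheduling rule and in the condition on $\alpha$. Finally, on reliable channels and under the same idealized carrier sensing, we show that a protocol whose timers are carried over between slots is within a factor of $10/9$ of optimal, although each source knows only its own weight.
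\end{abstract}

\section{Introduction}
\label{sec:intro}

A monitor or controller is only as useful as its data is recent. Age of Information (AoI) quantifies this by recording how long ago the newest update held by the receiver was generated \cite{kaul,survey}. When several sources share a wireless channel, their ages depend on the order in which they transmit, and a basic problem is to choose that order so that the weighted sum of average ages is small.

Centralized policies for this problem have been studied extensively. In \cite{kadota18}, the authors give guarantees for stationary randomized, max-weight and Whittle index policies, and \cite{talak18} treats general interference constraints. The max-weight policy is within a factor of two of optimal \cite{book,survey}. This bound comes from a comparison with a randomized policy that ignores the ages, so it gives max-weight no credit for using them.

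On reliable channels, the problem is older than the AoI literature, and appears as broadcast scheduling \cite{ammar} and maintenance scheduling \cite{anily}. In \cite{barnoy}, the authors prove the factor of two for the corresponding greedy rule and construct a different schedule with factor $9/8$. An approximation scheme is given in \cite{ksy}. These last two schedules are computed centrally from the full list of weights. To our knowledge, two has remained the best worst-case constant for max-weight itself.

A separate line of work removes the central scheduler. In \cite{talakdist}, the authors optimize fixed attempt probabilities, and in \cite{maatouk} they optimize the backoff rates of Carrier Sense Multiple Access (CSMA). Approximations of AoI under CSMA are developed in \cite{fan,chen}. In \cite{jiangfluid}, centrally computed age thresholds are shown to be asymptotically optimal for finitely many classes of sources. The work closest to ours is that of Tripathi, Jones and Modiano \cite{fresh}. In their Fresh-CSMA protocol, each source draws a backoff timer using only its own age and weight. Their main guarantee \cite[Theorem~2]{fresh} is a factor of two for the idealized protocol on reliable channels, provided that the weights $w_1,\dots,w_N$ are integers and the protocol parameter satisfies
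\begin{equation}
\label{eq:oldalpha}
\alpha>\frac{(N-1)\sum_{i}\sqrt{w_i}}{\min_i\sqrt{w_i}}.
\end{equation}

In this work, we lower that factor to $3/2$, allow real weights, and replace \eqref{eq:oldalpha} by a much weaker condition. Section~\ref{sec:model} describes the model, including the idealized carrier sensing that we assume throughout. Section~\ref{sec:main} proves the factor $3/2$ for Fresh-CSMA and max-weight on reliable channels. Section~\ref{sec:unreliable} allows independent packet losses and obtains the factor $(3+\sqrt{39})/6<1.541$. Section~\ref{sec:frozen} returns to reliable channels and shows that a different timer rule, which is also distributed, achieves $10/9$.

\section{System Model}
\label{sec:model}

There are $N\ge2$ sources and one base station, and time is divided into slots $t=1,2,\dots$. Any source can produce a fresh update in any slot. Simultaneous transmissions are all lost. If source $i$ transmits alone, its update is delivered with probability $p_i\in(0,1]$, independently of the past, and the source learns the outcome by the end of the slot. We call the channels \emph{reliable} if every $p_i=1$. This is the model of \cite{fresh}.

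The age of source $i$ starts at $A_i(1)=1$ and satisfies
\begin{equation}
A_i(t+1)=\begin{cases}1,&\text{if $i$ delivers in slot $t$},\\ A_i(t)+1,&\text{otherwise.}\end{cases}
\end{equation}
For real weights $w_i>0$, the cost of a policy is
\begin{equation}
J\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\sum_{i=1}^{N}w_i\,\E[A_i(t)].
\end{equation}
We write $J^{opt}$ for the infimum of $J$ over all non-anticipative policies, including centralized ones.

Distributed protocols are analyzed in the idealized access model of \cite{fresh}.
\begin{framed}
\begin{assumption}
\label{ass:ideal}
Backoff timers take arbitrary real values and run from the start of the slot. A transmission is sensed by all sources as soon as it begins. The time spent in backoff is negligible and does not count towards the ages.
\end{assumption}
\end{framed}
Each slot is therefore won by the source with the smallest timer.

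We use the notation
\begin{equation}
S\triangleq\sum_{i}\sqrt{w_i/p_i},\quad h_i\triangleq\frac{\sqrt{w_i/p_i}}{S},\quad g_i\triangleq p_ih_i,
\end{equation}
along with $\sigma\triangleq\sum_i h_ig_i$, $s\triangleq\sum_i h_i^2$ and $v\triangleq\min_i w_ip_i$. These quantities satisfy
\begin{equation}
\label{eq:basic}
\sum_ih_i=1,\qquad w_i=S^2h_ig_i,\qquad w_ip_i=S^2g_i^2 .
\end{equation}
In particular, $g_{\min}\triangleq\min_ig_i=\sqrt v/S\le 1/N$. On reliable channels, $g_i=h_i$, $s=\sigma$ and $v=w_{\min}$.

\section{Distributed Scheduling Guarantees}
\label{sec:main}

We first recall two objects from centralized scheduling. The first is the standard lower bound
\begin{equation}
\label{eq:LB}
J^{opt}\ge J^{LB}\triangleq\frac12\Big(S^2+\sum_iw_i\Big)=\frac{S^2}{2}(1+\sigma)
\end{equation}
of \cite{kadota18,kadota19}. It also follows from Lemma~\ref{lem:LB} below, whose proof is independent of this section.

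The second is the max-weight policy, which schedules a source maximizing $w_ip_iA_i^2(t)$, with ties broken arbitrarily. By \eqref{eq:basic}, it maximizes the \emph{index}
\[
x_i(t)\triangleq g_iA_i(t).
\]
We denote its cost by $J^{mw}$.

\subsection{Fresh-CSMA}

Fresh-CSMA has one parameter $\alpha>1$. In every slot, source $i$ draws an independent exponential timer with rate $\alpha^{w_ip_iA_i^2(t)}$. For $p_i=1$ this is exactly \cite[Algorithm~2]{fresh}. The smallest of several independent exponential timers belongs to a given source with probability proportional to its rate. Hence source $i$ is scheduled with probability
\begin{equation}
\label{eq:softmax}
r_i(t)=\frac{e^{\theta x_i^2(t)}}{\sum_{k}e^{\theta x_k^2(t)}},\qquad\theta\triangleq S^2\ln\alpha .
\end{equation}
We denote the cost by $J^{csma}$. Our main result is the following.

\begin{framed}
\begin{theorem}
\label{thm:main}
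Consider reliable channels and arbitrary positive weights, under Assumption~\ref{ass:ideal}.

(a) If $\alpha\ge N^{2/(Nw_{\min})}$, then
\begin{equation}
J^{csma}\le\tfrac32J^{LB}\le\tfrac32J^{opt}.
\end{equation}

(b) For every $\alpha>1$,
\begin{equation}
\frac{J^{csma}}{J^{opt}}\le\frac32+\frac{2\ln N}{N^2w_{\min}\ln\alpha}.
\end{equation}

(c) $J^{mw}\le\frac32J^{LB}\le\frac32J^{opt}$.
\end{theorem}
\end{framed}

\begin{IEEEproof}
We keep the $p_i$ general until the last step, since Section~\ref{sec:unreliable} reuses the argument. Both policies are treated together. Let $\mathcal F_t$ be the history before the decision in slot $t$, and let $r_i(t)$ be the probability, given $\mathcal F_t$, that source $i$ is scheduled. Under max-weight, $r_i(t)>0$ only if $x_i(t)$ is maximal. We drop the argument $t$ when the slot is fixed.

The idea is to follow, for each source $j$, the largest index among the sources whose indices grow no faster than that of $j$. Let $G_j\triangleq\{k:g_k\le g_j\}$. For $\bm a\in[0,\infty)^N$, define
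\begin{equation}
M_j(\bm a)\triangleq\max_{k\in G_j}g_ka_k
\end{equation}
in the case of max-weight, and
\begin{equation}
M_j(\bm a)\triangleq\bigg(\frac1\theta\ln\sum_{k\in G_j}e^{\theta g_k^2a_k^2}\bigg)^{1/2}
\end{equation}
in the case of Fresh-CSMA. Let $M$ be the same expression taken over all $N$ sources and evaluated at the current age vector $\bm A$. In both cases $M_j$ is nondecreasing in every coordinate, and
\begin{equation}
\label{eq:sandwich}
x_j\le M_j(\bm A)\le M\qquad\text{for all }j.
\end{equation}
Finally, let
\[
\varepsilon\triangleq\sum_ir_i(M-x_i)
\]
be the expected amount by which the scheduled index falls short of $M$.

The first lemma shows that $M_j$ can only have risen slowly if the source about to be scheduled has a slowly growing index.

\begin{lemma}
\label{lem:envelope}
In every slot and for every $j$,
\begin{equation}
\label{eq:rise}
M_j(\bm A)-M_j(\bm A-\one)\le\sum_ir_i\min(g_i,g_j).
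\end{equation}
Moreover, $\varepsilon\le\varepsilon^*$ in every slot $t\ge N$, where $\varepsilon^*\triangleq0$ for max-weight and
\begin{equation}
\label{eq:epsstar}
\varepsilon^*\triangleq g_{\min}\frac{\ln N}{Nv\ln\alpha}
\end{equation}
for Fresh-CSMA.
\end{lemma}

\begin{IEEEproof}
\textbf{Case 1: max-weight.} Here $\varepsilon=0$. Take any $i$ with $r_i>0$, so that $x_i=M$. If $i\in G_j$, then $M_j(\bm A)=x_i$ and $M_j(\bm A-\one)\ge x_i-g_i$. The left side of \eqref{eq:rise} is then at most $g_i=\min(g_i,g_j)$. If $i\notin G_j$, it is at most $\max_{k\in G_j}g_k=g_j=\min(g_i,g_j)$. Averaging over $i$ gives \eqref{eq:rise}.

\textbf{Case 2: Fresh-CSMA.} Put $\rho=\sum_{k\in G_j}r_k$ and $q_k=r_k/\rho$ for $k\in G_j$. Let $H(q)=-\sum_kq_k\ln q_k\ge0$. By Jensen's inequality,
\begin{align*}
\theta M_j^2(\bm a)&=\ln\sum_{k\in G_j}q_k\frac{e^{\theta g_k^2a_k^2}}{q_k}\\
&\ge\theta\sum_{k\in G_j}q_kg_k^2a_k^2+H(q),
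\end{align*}
and by \eqref{eq:softmax} equality holds at $\bm a=\bm A$. Consider
\[
\phi(u)\triangleq\bigg(\sum_{k\in G_j}q_k(x_k-ug_k)^2+\frac{H(q)}{\theta}\bigg)^{1/2}.
\]
We have just shown that $\phi(0)=M_j(\bm A)>0$ and $\phi(1)\le M_j(\bm A-\one)$. The function $\phi$ is the Euclidean norm of an affine function of $u$, so it is convex. Therefore
\begin{align*}
M_j(\bm A)-M_j(\bm A-\one)&\le-\phi'(0)=\sum_{k\in G_j}\frac{q_kg_kx_k}{M_j(\bm A)}\\
&\le\sum_{k\in G_j}q_kg_k\triangleq\nu,
\end{align*}
where we used $x_k\le M_j(\bm A)$ for $k\in G_j$. The right side of \eqref{eq:rise} equals $\rho\nu+(1-\rho)g_j$. This is at least $\nu$ because $\nu\le g_j$, which proves \eqref{eq:rise}.

Next, \eqref{eq:softmax} gives $\theta(M^2-x_i^2)=\ln(1/r_i)$. Thus
\[
\varepsilon=\sum_i\frac{r_i\ln(1/r_i)}{\theta(M+x_i)}\le\frac{\ln N}{\theta M}.
\]
If $t\ge N$, some source has had no delivery in the preceding $N-1$ slots. Its age is at least $N$, so $M\ge Ng_{\min}$. Since $\theta g_{\min}^2=v\ln\alpha$, we get $\varepsilon\le\varepsilon^*$.
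\end{IEEEproof}

Our Lyapunov function is $L\triangleq L_1-L_2+L_3+L_4$, where
\begin{align*}
L_1(\bm a)&\triangleq\sum_jh_ja_j,\qquad L_2(\bm a)\triangleq\sum_jh_jg_ja_j^2,\\
L_3(\bm a)&\triangleq\sum_{i\le j}h_ih_j\min(a_i,a_j),\\
L_4(\bm a)&\triangleq\sum_jh_ja_jM_j(\bm a).
\end{align*}
Linear and quadratic terms are standard \cite{kadota18,talak18,book}. The improvement comes from the other two. Lemma~\ref{lem:envelope} bounds the growth of $L_4$ by a sum over pairs of sources, and the decrease of $L_3$ pays for that sum. Since $L_3$ counts each unordered pair once, it grows by only $(1+s)/2$ per slot.

\begin{lemma}
\label{lem:drift}
Let $\Delta\triangleq\E[L(\bm A(t+1)-\one)-L(\bm A(t)-\one)\mid\mathcal F_t]$. Then
\begin{equation}
\label{eq:drift}
\Delta\le\frac{3+s}{2}+\sigma+2\varepsilon-g_{\min}-\frac{2}{S^2}\sum_jw_jA_j .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bm A^{(i)}$ be $\bm A$ with its $i$th coordinate set to zero. The vector $\bm A(t+1)-\one$ equals $\bm A^{(i)}$ with probability $r_ip_i$, and equals $\bm A$ if nothing is delivered. The drift of $L_n$ is therefore
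\begin{align*}
\Delta_n={}&\big[L_n(\bm A)-L_n(\bm A-\one)\big]\\
&-\sum_ir_ip_i\big[L_n(\bm A)-L_n(\bm A^{(i)})\big].
\end{align*}
Write $m_1=\sum_ir_ix_i$, $m_2=\sum_ir_ix_i^2$ and
\[
Q=\sum_{i,j}r_ih_jg_i\min(A_i,A_j).
\]
Using $p_ih_i=g_i$ and $\sum_{i\le j}h_ih_j=(1+s)/2$, we obtain
\begin{align}
\Delta_1&=1-m_1,\label{eq:d1}\\
\Delta_2&=2\sum_jh_jg_jA_j-\sigma-m_2,\label{eq:d2}\\
\Delta_3&=\frac{1+s}{2}-Q.\label{eq:d3}
\end{align}

It remains to bound $\Delta_4$. Setting coordinate $i$ to zero removes the $i$th term of $L_4$ and does not increase any other term. By \eqref{eq:sandwich},
\begin{equation}
\label{eq:reset}
p_i\big[L_4(\bm A)-L_4(\bm A^{(i)})\big]\ge p_ih_iA_iM_i(\bm A)\ge x_i^2 .
\end{equation}
For the growth of $L_4$, \eqref{eq:sandwich} and \eqref{eq:rise} give
\begin{align}
&L_4(\bm A)-L_4(\bm A-\one)\nonumber\\
&=\sum_jh_jM_j(\bm A)\nonumber\\
&\qquad+\sum_jh_j(A_j-1)\big[M_j(\bm A)-M_j(\bm A-\one)\big]\nonumber\\
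&\le M+\sum_{i,j}r_ih_j\min(g_i,g_j)A_j-g_{\min}.\label{eq:growth}
\end{align}
Since $x_j\le M$ and $x_i\le M$, every pair $i,j$ satisfies
\begin{align*}
\min(g_i,g_j)A_j&\le\min(g_iA_j,M)\\
&\le\min(g_iA_j,x_i)+(M-x_i)\\
&=g_i\min(A_i,A_j)+(M-x_i).
\end{align*}
The double sum in \eqref{eq:growth} is thus at most $Q+\varepsilon$. Also $M=m_1+\varepsilon$. Together with \eqref{eq:reset}, this yields
\begin{equation}
\label{eq:d4}
\Delta_4\le m_1+Q+2\varepsilon-g_{\min}-m_2 .
\end{equation}
Substitute \eqref{eq:d1}--\eqref{eq:d3} and \eqref{eq:d4} into $\Delta=\Delta_1-\Delta_2+\Delta_3+\Delta_4$. The terms $m_1$, $m_2$ and $Q$ cancel, and $h_jg_j=w_j/S^2$ gives \eqref{eq:drift}.
\end{IEEEproof}

By the definition of $M_j$, we have $M_j(\bm a)\ge g_ja_j$ for all $\bm a\ge\bm 0$. Hence $L_4\ge L_2$ and $L\ge0$. All expectations below are finite because $A_i(t)\le t$.

Take expectations in \eqref{eq:drift}, use $\varepsilon\le\varepsilon^*$, and sum over $t=N,\dots,T$. The left side telescopes and is at least $-\E[L(\bm A(N)-\one)]$. Dividing by $T$ and letting $T\to\infty$, we find that for either policy
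\[
J\le\frac{S^2}{2}\Big(\frac{3+s}{2}+\sigma+2\varepsilon^*-g_{\min}\Big).
\]
By \eqref{eq:LB}, this can be written as
\begin{equation}
\label{eq:master}
J\le\frac32J^{LB}+\frac{S^2}{4}(s-\sigma)+S^2\Big(\varepsilon^*-\frac{g_{\min}}{2}\Big).
\end{equation}
The last term is negative for max-weight. By \eqref{eq:epsstar}, it is nonpositive for Fresh-CSMA whenever
\begin{equation}
\label{eq:newalpha}
\alpha\ge N^{2/(Nv)}.
\end{equation}

On reliable channels $s=\sigma$ and $v=w_{\min}$, so (a) and (c) follow. For (b), observe that $S^2\varepsilon^*\le2\varepsilon^*J^{LB}$, and use $g_{\min}\le1/N$ in \eqref{eq:epsstar}.
\end{IEEEproof}

Theorem~\ref{thm:main}(a) applies to every instance covered by \cite[Theorem~2]{fresh}. Indeed, for integer weights, \eqref{eq:oldalpha} implies
\[
\alpha>N(N-1)\ge N^{2/N}\ge N^{2/(Nw_{\min})}.
\]
Moreover, $N^{2/N}\le3^{2/3}<2.1$ for all $N$. The choice $\alpha=2.1$ therefore works whenever the weights are at least one, and the sources need not know the size of the network or each other's weights to set it.

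Part (b) covers values of $\alpha$ that are much closer to one. For example, the unit-weight simulations in \cite{fresh} use $\alpha=1+1/N$, which does not satisfy \eqref{eq:oldalpha}. For this choice, part (b) gives the factor $3/2+O((\ln N)/N)$.

Two ingredients of the proof have precedents. Bounding the loss of an exponential scheduling rule by an entropy is common in the analysis of CSMA \cite{jiangwalrand}. Potentials that restrict attention to sources according to their growth rates are used in bamboo garden trimming \cite{kuszmaul}, where the aim is to bound the largest index.

\section{Unreliable Channels}
\label{sec:unreliable}

When packets can be lost, the middle term of \eqref{eq:master} is positive. Such a term is unavoidable in a comparison with $J^{LB}$: a source on its own has optimal average age $1/p$, whereas \eqref{eq:LB} gives only $(1/p+1)/2$. We absorb most of it by strengthening the lower bound.

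\begin{framed}
\begin{theorem}
\label{thm:unreliable}
Let $w_i>0$ and $p_i\in(0,1]$ be arbitrary. Let $J$ be the cost of max-weight, or of Fresh-CSMA under Assumption~\ref{ass:ideal} with $\alpha\ge N^{2/(Nv)}$, where $v=\min_iw_ip_i$. Then
\begin{equation}
\frac{J}{J^{opt}}\le\min\bigg\{\frac{3+\sqrt{39}}{6},\ \frac{3+\max_ih_i}{2}\bigg\}.
\end{equation}
In particular, $J<1.541\,J^{opt}$.
\end{theorem}
\end{framed}

\begin{IEEEproof}
Put $y_i\triangleq h_i\sqrt{1-p_i}$. The following bound uses the familiar relaxation behind Whittle's index \cite{kadota18}, in which each source pays a price for transmitting.

\begin{lemma}
\label{lem:LB}
For all weights and success probabilities,
\begin{equation}
\label{eq:LB2}
\frac{2J^{opt}}{S^2}\ge\sigma+\sum_ih_i\Big(2\sqrt{1+y_i^2}-1\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix any policy with finite cost $J'$. Let $u_i(t)$ indicate that $i$ is the only transmitter in slot $t$, so that $\sum_iu_i(t)\le1$. For numbers $\tau_i\ge0$ to be chosen, define
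\[
V_i(a)\triangleq\frac{a}{p_i}+\int_0^a(\tau_i-z)^+dz,\qquad
\lambda_i\triangleq\tau_i+\frac{1+p_i\tau_i^2}{2}.
\]
Given the history and the decision in slot $t$, the expected change of $V_i(A_i(t)-1)$ over that slot is
\[
D_i=V_i(A_i)-V_i(A_i-1)-u_ip_iV_i(A_i).
\]
From the definition of $V_i$,
\begin{align*}
V_i(A_i)-V_i(A_i-1)&\ge\frac1{p_i}+\Big(\tau_i-A_i+\frac12\Big)^+,\\
p_iV_i(A_i)&\le A_i+\frac{p_i\tau_i^2}{2}.
\end{align*}
Checking $u_i=0$ and $u_i=1$ separately gives
\begin{equation}
\label{eq:price}
A_i+\lambda_iu_i+D_i\ge\tau_i+\frac1{p_i}+\frac12 .
\end{equation}

Choose $\tau_i$ so that $1+p_i\tau_i=\sqrt{1+y_i^2}/h_i$. Then $\tau_i\ge0$, and
\[
2p_i\lambda_i=(1+p_i\tau_i)^2-1+p_i=h_i^{-2}.
\]
Since $w_i=S^2p_ih_i^2$, we have $w_i\lambda_i=S^2/2$ for every $i$. Multiplying \eqref{eq:price} by $w_i$ and summing over the sources, we get
\begin{equation}
\label{eq:pricesum}
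\sum_iw_i(A_i+D_i)+\frac{S^2}{2}\ge S^2\sum_ih_i\sqrt{1+y_i^2}+\frac{S^2\sigma}{2}.
\end{equation}

The terms $D_i$ telescope in expectation: $\sum_{t\le T}\E[D_i(t)]=\E[V_i(b)]$, where $b=A_i(T+1)-1$. In the last $b$ slots up to $T$, the age of source $i$ takes the values $1,\dots,b$. Hence $b^2\le2\sum_{t\le T}A_i(t)$. As $J'<\infty$, it follows that $\E[b^2]=O(T)$ and $\E[V_i(b)]=O(\sqrt T)$. Averaging the expectation of \eqref{eq:pricesum} over $t\le T$ and letting $T\to\infty$ shows that $2J'/S^2$ is at least the right side of \eqref{eq:LB2}.
\end{IEEEproof}

Under the hypotheses of the theorem, the last term of \eqref{eq:master} is nonpositive. The second bound in the theorem follows from $s-\sigma\le\max_ih_i$ and $S^2\le2J^{LB}$.

For the first bound, note that $s-\sigma=\sum_i(1-p_i)h_i^2\le\sum_ih_iy_i$. Thus \eqref{eq:master} gives
\begin{equation}
\label{eq:UB2}
\frac{2J}{S^2}\le\frac32\sigma+\sum_ih_i\frac{3+y_i}{2}.
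\end{equation}
The number $\kappa=(3+\sqrt{39})/6$ satisfies $(\frac32+\kappa)^2+\frac14=4\kappa^2$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac32+\kappa\Big)+\frac{y_i}{2}\le2\kappa\sqrt{1+y_i^2},
\]
that is, $(3+y_i)/2\le\kappa\big(2\sqrt{1+y_i^2}-1\big)$. Since also $\kappa\ge3/2$, a term-by-term comparison of \eqref{eq:UB2} with \eqref{eq:LB2} gives $J\le\kappa J^{opt}$.
\end{IEEEproof}

\section{Going Beyond Memoryless Timers}
\label{sec:frozen}

Fresh-CSMA discards all timers at the end of each slot. We now show that, on reliable channels, keeping the unused part of each timer leads to a smaller guaranteed factor. In Alg.~\ref{alg:frozen}, all counters run down at a common speed, which is high enough for the backoff time to be negligible. A source needs only its own weight and carrier sensing.

\begin{algorithm}
\DontPrintSemicolon
Draw $U_i$ uniformly from $(0,1)$, independently of the other sources, and set $c_i\leftarrow U_i/\sqrt{w_i}$\;
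\For{$t=1,2,\dots$}{
Run $c_i$ down while the channel is idle\;
\eIf{$c_i$ reaches zero}{
Transmit, and set $c_i\leftarrow1/\sqrt{w_i}$\;
}{
Keep the remaining value of $c_i$ for slot $t+1$\;
}
}
\caption{Frozen-timer CSMA at source $i$}
\label{alg:frozen}
\end{algorithm}

The components of this protocol are known. Weight-dependent backoff is used for throughput fairness in \cite{dfs}, and fair queueing with square-root spacings is used for centralized broadcast in \cite{hameed}. The resulting order of transmissions is an interleaving of randomly shifted arithmetic progressions, a rounding scheme used for recharging bandits in \cite{recharging}. Our contribution is to compute and bound its AoI, and to observe that carrier sensing produces this order without any exchange of weights.

Let $\psi(z)\triangleq\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part of $z$.

\begin{framed}
\begin{theorem}
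\label{thm:frozen}
Consider reliable channels and arbitrary positive weights, under Assumption~\ref{ass:ideal}. The cost of Alg.~\ref{alg:frozen}, in expectation over the initial counters, is
\begin{equation}
\label{eq:exact}
J^{fr}=J^{LB}+\frac{S^2}{2}\sum_{i,j}h_i^3\,\psi(h_j/h_i).
\end{equation}
Consequently,
\begin{equation}
\frac{J^{fr}}{J^{opt}}\le\min\bigg\{\frac{10}{9},\ 1+\frac{\max_i\sqrt{w_i}}{2\sum_i\sqrt{w_i}}\bigg\}.
\end{equation}
\end{theorem}
\end{framed}

\begin{IEEEproof}
Consider a clock that records the total amount counted down so far. Source $i$ transmits when this clock reaches a point of
\[
\Lambda_i=\big\{(U_i+k)/\sqrt{w_i}:k=0,1,\dots\big\}.
\]
These sets are almost surely disjoint, so there are no collisions. Slot $t$ goes to the owner of the $t$th smallest point of their union.

Let $X_{i,k}$ be the number of slots from the $k$th transmission of $i$ to the next. It equals one plus the number of points of the other sets in an interval of length $1/\sqrt{w_i}$. Given $U_i$, this interval is fixed and the counts for different $j\ne i$ are independent. The count for $j$ has mean $h_j/h_i$ and takes only the values $\lfloor h_j/h_i\rfloor$ and $\lfloor h_j/h_i\rfloor+1$. Since $\psi(1)=0$,
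\[
\E[X_{i,k}]=\frac1{h_i},\qquad\operatorname{Var}(X_{i,k})=\sum_j\psi(h_j/h_i).
\]

When the clock reads $z$, the number of transmissions of each source $j$ is within one of $z\sqrt{w_j}$. So the number of transmissions of $i$ in the first $T$ slots is within $N+1$ of $h_iT$. Each $X_{i,k}$, as well as the time until the first transmission of $i$, is at most $1/h_i+N$. Therefore
\[
\sum_{t=1}^TA_i(t)=\sum_{k=1}^{\lfloor h_iT\rfloor}\frac{X_{i,k}(X_{i,k}+1)}{2}+O(1),
\]
where the error is bounded by a constant depending only on the weights. The expected average age of source $i$ thus converges to
\[
\frac12\Big(\frac1{h_i}+1+h_i\sum_j\psi(h_j/h_i)\Big).
\]
Multiplying by $w_i=S^2h_i^2$ and summing over $i$ proves \eqref{eq:exact}.

Let $W$ be the double sum in \eqref{eq:exact}, so that $J^{fr}/J^{LB}=1+W/(1+s)$. Number the sources so that $h_1\ge\dots\ge h_N$. For $a\ge b>0$, we have $\psi(b/a)=(b/a)(1-b/a)$ and $\psi(a/b)\le a/b-1$. Hence
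\[
a^3\psi(b/a)+b^3\psi(a/b)\le(ab+b^2)(a-b)\le a^2b .
\]
It follows that
\begin{equation}
\label{eq:W}
W\le\sum_{i<j}h_i^2h_j\le\frac{h_1}{2},
\end{equation}
which gives the second bound.

For the first bound, it suffices to show that $W-s/9\le1/9$. Put $z_i=\big(\sum_{j\ge i}h_j-\frac19\big)^+$, so that $z_1=8/9$ and $z_{N+1}=0$. Whenever $z_{i+1}>0$, we have $h_i=z_i-z_{i+1}$. By the first inequality in \eqref{eq:W},
\[
W-\frac s9\le\sum_ih_i^2z_{i+1}=\sum_i(z_i-z_{i+1})^2z_{i+1}.
\]
For $a\ge b\ge0$,
\[
5(a^3-b^3)-32(a-b)^2b=(a-b)(5a^2-27ab+37b^2),
\]
and the right side is nonnegative because $27^2<4\cdot5\cdot37$. Applying this to each term gives a telescoping sum:
\[
W-\frac s9\le\frac5{32}\sum_i(z_i^3-z_{i+1}^3)=\frac5{32}\Big(\frac89\Big)^3=\frac{80}{729}<\frac19 .
\]
\end{IEEEproof}

The second bound shows that Alg.~\ref{alg:frozen} is asymptotically optimal along any sequence of networks with $\max_ih_i\to0$.

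Relative to $J^{LB}$, the constant $10/9$ is close to the exact worst case of this protocol. Take $h_1=3/5$ and divide the remaining $2/5$ equally among the other sources. As $N\to\infty$, \eqref{eq:exact} gives $J^{fr}/J^{LB}\to94/85>1.105$.

\section{Conclusion}

We proved that idealized Fresh-CSMA is within a factor of $3/2$ of optimal on reliable channels, for real weights and $\alpha\ge N^{2/(Nw_{\min})}$. The same Lyapunov function gives this factor for max-weight, and a factor below $1.541$ for both policies under independent packet losses, with condition \eqref{eq:newalpha} on $\alpha$. On reliable channels, carrying the timers over between slots lowers the distributed guarantee to $10/9$.

We do not claim that $3/2$ is tight, and determining the exact worst-case ratio of max-weight is a natural next step. Our CSMA results also rely on Assumption~\ref{ass:ideal}. Comparable guarantees for discrete timers, where collisions and backoff overhead affect the ages, are left open.

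\end{document}
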